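\documentclass[oribibl]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\boxtheorem}{\hfill $\Box$}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\Keep}{\mathit{Keep}}
\def\ra{\rightarrow}

\begin{document}

\title{On the Approximability of Entity Resolution under Two Classes of Acyclic Matching Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Enforcing matching dependencies (MDs) on a database produces resolved instances, and queries are answered over those with the fewest value changes. This is intractable for many sets of MDs. We ask whether it helps to settle for approximately fewest changes, and answer the question for two classes of acyclic sets. For MDs between two distinct relations with disjoint right-hand sides we prove a trichotomy: a syntactic test decides whether the best polynomial-time ratio on $n$ tuples is $O(1)$, $\Theta(\log n)$, or worse than $n^{1-\varepsilon}$ for every $\varepsilon>0$. The lower bounds assume $P\neq \mathit{NP}$ and similarity relations that can realize every finite pattern. For pair-preserving sets we prove a dichotomy under a weaker assumption, which edit distance satisfies: the optimum is either computable in polynomial time or NP-hard to approximate within $n^{1-\varepsilon}$. In the $n^{1-\varepsilon}$ cases, query answering stays intractable under every relaxation of minimality by that factor.
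\end{abstract}

\section{Introduction}

Entity resolution (ER) merges records that describe the same object. A {\em matching dependency} (MD) \cite{fan} is a rule for this task: when two tuples are similar on some attributes, certain of their values must be made equal. The rule does not say which common value to use. Under the semantics of Gardezi, Bertossi and Kiringa \cite{gbk}, the rules are applied in rounds until none is violated, and the preferred outcomes are those that change the fewest values. A later round can reverse a merge made earlier.

\begin{example}\label{ex:intro}
Suppose that equal phones force equal names, and that names within edit distance one force equal cities.
\begin{center}
\begin{tabular}{l|c|c|c|}
 & Phone & Name & City\\ \hline
$t_1$ & 111 & Jon & Lima\\
$t_2$ & 222 & Jan & Lima\\
$t_3$ & 222 & J. Doe & Rome\\
$t_4$ & 333 & Jane & Oslo
\end{tabular}
\end{center}
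The first round merges the names of $t_2,t_3$, say to Jane, and the cities of $t_1,t_2,t_4$, say to Lima. Now $t_2,t_3,t_4$ share a name and disagree on the city, so the second round may give them the city Oslo. In the end $t_1$ and $t_4$ both have their original values. \boxtheorem
\end{example}

Bertossi and Gardezi \cite{bg} showed that query answering over the preferred outcomes is often NP-hard. Their results concern exact minimality, and leave open whether a nearly minimal outcome can be found instead. In Section~\ref{sec:new} we settle this for acyclic sets of any size that satisfy either of the two hypotheses used in \cite{bg}: disjoint right-hand sides (over two predicates) or pair preservation. Our lower bounds require sufficiently expressive non-transitive similarities. They come from the difficulty of choosing which merges to reverse. All proofs are in the appendix.

\section{Preliminaries}

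An MD over predicates $R$ and $S$ has the form
\[
\bigwedge R[A]\approx_{AB} S[B]\ \ra\ \bigwedge R[C]\doteq S[E].
\]
We call the conjuncts on the left its {\em atoms}; there is at least one. Each similarity $\approx_{AB}$ is determined by its pair of attributes, and is reflexive, symmetric and decidable in polynomial time. We assume throughout that {\em fresh} values are available: given finitely many values and a number $k$ in unary, one can compute in polynomial time $k$ values that are dissimilar to them and to each other.

Fix a finite set $M$ of MDs over $R$ and $S$, and let $a$ be the total number of attributes. An attribute is {\em changeable} if it occurs on a right-hand side (RHS). Tuples have identifiers, so different tuples may hold the same values. A {\em position} is a pair $(t,A)$ of a tuple and an attribute.

An MD {\em fires} on a pair $(r,s)$ of an $R$-tuple and an $S$-tuple if the pair satisfies its atoms. It then links $(r,C)$ with $(s,E)$ for each conjunct $R[C]\doteq S[E]$. The connected components of positions under these links are the {\em blocks}. A {\em chase step} gives each non-constant block an arbitrary common value and changes nothing else. This is the semantics of \cite{gbk,bg}, whose modifiable positions are exactly those in non-constant blocks.

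In a chase $D=D_0\mapsto D_1\mapsto\cdots$, {\em step $t$} produces the instance $D_t$ at {\em time $t$}. A {\em resolved instance} of $D$ is an instance reached in this way in which all blocks are constant; further steps leave it unchanged. Its {\em cost} is the number of positions where it differs from $D$. The least cost is $\opt(D)$, and the resolved instances that attain it are the {\em minimally resolved instances} (MRIs). The {\em resolved answers} to a query are its answers in all MRIs. A query is {\em atomic} if it consists of one relational atom with distinct variables, some of which may be existentially quantified.

We use data complexity, and $n$ is the number of tuples of $D$. A {\em $\rho$-approximation} is a polynomial-time algorithm that returns a resolved instance of cost at most $\rho\cdot\opt(D)$.

The {\em MD graph} has an edge from $m'$ to $m$ if an attribute on the RHS of $m'$ occurs in an atom of $m$. $M$ is {\em acyclic} if this graph has no cycles or loops. A {\em source} is an MD without incoming edges. We consider two classes of acyclic sets.
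\begin{itemize}
\item $M$ is {\em RHS-disjoint} if $R\neq S$ and no attribute occurs on the RHS of two MDs. Attributes may be paired in any way.
\item $M$ is {\em pair-preserving} if the attributes can be named so that every conjunct, on either side, relates two attributes of the same name. We allow $R=S$, in which case each attribute is paired with itself.
\end{itemize}
A {\em field} is a connected component of changeable attributes under the conjuncts $R[C]\doteq S[E]$. In both classes an MD matches whole fields. So, for a field $P$, we may regard a nontrivial block of positions in $P$ as a set of tuples, a {\em $P$-block}. Once the attributes read by the MDs for $P$ have stopped changing, $P$ changes at most once more. Hence every chase ends after a bounded number of steps, and any chase gives an $O(n)$-approximation.

\section{Exact Resolution and Approximate Repairs}

If the MD graph has no edges, the MRIs are obtained by taking a most frequent value in each block \cite{gbk,gb}. With edges, the values chosen in one step can create {\em accidental similarities} that affect the next. For two MDs joined by an edge and having disjoint RHSs, Bertossi and Gardezi give a condition for NP-hardness of resolved query answering, and a dichotomy when the similarities are transitive \cite{bg,bg2}. They also give a sufficient condition for hardness of acyclic pair-preserving sets. The idea that repeating the atoms of one MD in the next filters out accidental similarities is due to \cite{gbk,gb}. Set covers are used in \cite{gb} to prove hardness of the exact problem.

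The closest work on approximation concerns functional dependencies (FDs), where any value may be updated and there is no chase. Kolahi and Lakshmanan \cite{kl} showed that minimum update repairs are NP-hard for $\{A\ra B,B\ra C\}$, but have a constant-factor approximation for every fixed set of FDs. The problem was studied further in \cite{lkr}, and its exact complexity for unary FDs was classified in \cite{kil}. The vertex cover argument of \cite{kl,lkr} carries over to some MDs.

\begin{proposition}\label{prop:eq} \em
Let $M$ be acyclic and pair-preserving over one predicate, with no attribute on the RHS of two MDs. If all similarities are equality, there is a $2a$-approximation. \boxtheorem
\end{proposition}
One might expect a constant ratio for every fixed set of MDs. We will see that this fails already for the MDs of Example~\ref{ex:intro}, unless $P=\mathit{NP}$.

\section{Approximability of Minimally Resolved Instances}\label{sec:new}

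Our strongest lower bound says that the trivial ratio $O(n)$ can hardly be improved, and that relaxing minimality does not help query answering.

\begin{definition}\label{def:hard} \em
$M$ is {\em strongly hard} if the following hold for every $\varepsilon\in(0,1/2)$.
\begin{itemize}
\item[(a)] It is NP-hard to distinguish $\opt(D)\le n^{\varepsilon}$ from $\opt(D)\ge n^{1-\varepsilon}$.
\item[(b)] Assign to each $D$ any non-empty class of resolved instances of cost at most $n^{1-\varepsilon}\opt(D)$. Then deciding whether a ground fact belongs to all instances of the class is NP-hard under Turing reductions. \boxtheorem
\end{itemize}
\end{definition}
In particular, (b) applies to the class of MRIs.

We begin with RHS-disjoint sets. Here each field is matched by exactly one MD, its {\em owner}. An atom is {\em rigid} if both its attributes are unchangeable, {\em mixed} if exactly one is, and {\em internal} if both belong to the same field. Thus the sources are the MDs with only rigid atoms. The {\em guard} $G(m)$ is the set of atoms of $m$ that are not internal.

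\begin{definition}\label{def:shield} \em
An acyclic RHS-disjoint set is {\em shielded} if:
(a) $G(m')\subseteq G(m)$ for every edge from $m'$ to $m$; and
(b) every changeable attribute that occurs in a guard belongs to a field owned by a source. \boxtheorem
\end{definition}

Lower bounds need an assumption on the similarities. The {\em sort} of an attribute is its field if it is changeable, and the attribute itself otherwise.

\begin{definition} \em
A {\em pattern} consists of disjoint finite sets of symbols, one for each sort, and, for each atom, a relation between the symbols of its two sorts. The internal atoms of a field share one relation, which is reflexive and symmetric. The similarities are {\em universal for $M$} if, given a pattern, one can assign distinct values to its symbols in polynomial time so that each atom holds on exactly the prescribed pairs. \boxtheorem
\end{definition}

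\begin{theorem}[trichotomy]\label{thm:tri} \em
Let $M$ be acyclic and RHS-disjoint.
\begin{itemize}
\item[(a)] If $M$ is shielded and has no mixed atom, there is a $(2a+1)$-approximation.
\item[(b)] If $M$ is shielded and has a mixed atom, there is an $O(\log n)$-approximation. If the similarities are universal for $M$, the ratio $c\log n$ is NP-hard for some $c>0$.
\item[(c)] If $M$ is not shielded and the similarities are universal for $M$, then $M$ is strongly hard. \boxtheorem
\end{itemize}
\end{theorem}

\begin{example}\label{ex:three}
All three cases occur for two MDs. Let $m_1$ be $R[K]\approx S[K]\ra R[B]\doteq S[B]$, and let $m_2$ have the RHS $R[C]\doteq S[C]$.
\begin{center}
\begin{tabular}{l|c}
Atoms of $m_2$ & Case\\ \hline
$R[K]\approx S[K]\wedge R[B]\approx S[B]$ & (a)\\
$R[K]\approx S[K]\wedge R[B]\approx S[E]$ & (b)\\
$R[B]\approx S[B]$ & (c)
\end{tabular}
\end{center}
For transitive similarities, the second pair is on the easy side of the dichotomy in \cite{bg}. \boxtheorem
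\end{example}

The same analysis gives a dichotomy for exact query answering without transitivity or pair preservation. It covers the pairs of MDs treated in \cite{bg}, and larger sets as well.

\begin{corollary}\label{cor:one} \em
Let $M$ be acyclic and RHS-disjoint, with exactly one source. If $M$ is shielded and has no mixed atom, an MRI and the resolved answers to atomic queries are computable in polynomial time. Otherwise, for similarities universal for $M$, deciding whether a ground fact belongs to all MRIs is NP-hard under Turing reductions. \boxtheorem
\end{corollary}

For pair-preserving sets the RHSs may overlap, and a weaker assumption on the similarities suffices. We split RHSs and write the MDs as $X\ra A$, where $X$ is a set of attribute names. Let $F$ be the set of unchangeable attributes. A set of attributes is {\em closed} if it is closed under $M$ read as a set of FDs, and $X^+$ denotes the closure of $X$.

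\begin{definition} \em
(a) A pair-preserving set $M$ is {\em grounded} if $A\in(X\cap F)^+$ for every $X\ra A$ in $M$.

\noindent (b) A similarity is {\em rich} if, in time polynomial in $k$, one can compute distinct values $b_i$ and $b_{ij}=b_{ji}$, for distinct $i,j\le k$, such that the only similar pairs of distinct values are those of the form $\{b_i,b_{ij}\}$. \boxtheorem
\end{definition}

\begin{theorem}[dichotomy]\label{thm:pp} \em
Let $M$ be acyclic and pair-preserving.
\begin{itemize}
\item[(a)] If $M$ is grounded, an MRI and the resolved answers to atomic queries are computable in polynomial time.
\item[(b)] If $M$ is not grounded and the similarities used on changeable attributes are rich, then $M$ is strongly hard. \boxtheorem
\end{itemize}
\end{theorem}

The assumptions are met by familiar similarities.

\begin{proposition}\label{prop:sim} \em
Fix an integer $d\ge1$ and a rational $\theta\in(0,1)$.
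\begin{itemize}
\item[(a)] Edit distance at most $d$, over three or more letters, is rich. So is Jaccard similarity at least $\theta$ on finite sets of tokens.
\item[(b)] This Jaccard similarity, used in all atoms, is universal for $M$ provided that no two distinct non-internal atoms join the same unordered pair of sorts.
\item[(c)] For every RHS-disjoint $M$ there are similarities universal for $M$. \boxtheorem
\end{itemize}
\end{proposition}

So the MDs of Example~\ref{ex:intro} have a constant-factor approximation when names are compared by equality, and are strongly hard when one typing error is tolerated. By Proposition~\ref{prop:sim}(c), Theorem~\ref{thm:tri} also determines, for every acyclic RHS-disjoint set, which of the three guarantees can be given without knowing the similarities.

We do not classify cyclic sets or sets outside the two classes. We also leave open which sets in Theorem~\ref{thm:tri}(a) with several sources can be solved exactly.

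\appendix

\section{Proofs of the Propositions}

\paragraph{Proof of Proposition \ref{prop:eq}.}
Join two tuples if they violate an MD read as an FD. The tuples changed by an MRI form a vertex cover of this graph. So we can compute a vertex cover of size at most $2\,\opt(D)$. Call the tuples outside it {\em kept}. A block of the MD $X\ra A$ consists of tuples that agree on $X$. As long as no kept tuple has changed, the kept tuples of a block therefore agree on $A$. Run the chase, always choosing their value if the block contains a kept tuple. Only tuples in the cover change. \boxtheorem

\paragraph{Proof of Proposition \ref{prop:sim}.}
For $J\subseteq\{1,\dots,k\}$ let $w_J=y_1^d\#^d\cdots y_k^d\#^d$, where $y_i=1$ if $i\in J$ and $y_i=0$ otherwise. If $J$ and $J'$ differ in one index, their strings have distance at most $d$. Suppose they differ in two or more. An alignment with at most $d$ edits shifts each letter by at most $d$ places. So none of the $2d$ letters for two differing indices is aligned with an equal letter, a contradiction. Take $b_i=w_{\{i\}}$ and $b_{ij}=w_{\{i,j\}}$.

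Jaccard similarity realizes every graph on $k$ vertices. Two sets of size $s$ are similar iff they share at least $\ell=\lceil 2s\theta/(1+\theta)\rceil$ tokens. Choose $s=O(k)$ with $s-\ell\ge k$. Give all vertices the same $\ell-1$ tokens, give the ends of each edge one more shared token, and pad each set to size $s$ with private tokens. This completes (a). Under the proviso of (b), a pattern amounts to a single graph on its symbols, so (b) follows. For (c), let a value be a list of token sets, one for each atom, and let each atom apply Jaccard similarity to its own entry. \boxtheorem

\section{Proofs of the Upper Bounds}

\paragraph{Proof of Theorem \ref{thm:pp}(a).}
For a pair $(r,s)$ let $Z(r,s)$ be the closure of the set of unchangeable attributes on which it is similar. For changeable $A$, the {\em $A$-classes} are the components of the graph of pairs with $A\in Z(r,s)$. In a resolved instance every $A$-class is constant on $A$. Since $M$ is grounded, every $A$-block at any time lies in an $A$-class.

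Choose a most frequent value of each class, and always give a non-constant block the value chosen for its class. A position that holds the chosen value never loses it, so each class ends with that value. Thus the MRIs are exactly the independent choices of most frequent values.

To test a candidate answer to an atomic query, choose in each class, if possible, a most frequent value different from the constant that the candidate requires for that attribute. A tuple that matches the candidate in this MRI matches it in all MRIs. \boxtheorem

\medskip
For the rest of this section let $M$ be shielded. A {\em region} of $m$ is a component, with at least one edge, of the graph of pairs that satisfy the rigid atoms of $m$. The fields of $m$ change only inside its regions. By Definition~\ref{def:shield}(a), each region of $m$ lies in a region of each ancestor of $m$. The blocks of a source are the same at all times. We call them {\em source blocks}; they do not change after step 1.

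By Definition~\ref{def:shield}(b), the set $E_m$ of pairs satisfying $G(m)$ is therefore fixed from time 1 on. For a field of $m$, call the blocks at time 0 {\em initial}, and call the blocks obtained when $m$ fires exactly on $E_m$ {\em final}. Both kinds include singletons.

\begin{lemma}\label{lem:two} \em
Fix $D_1$. The resolved instances reachable from $D_1$ are exactly those obtained by giving an arbitrary common value to each final block that is not constant in $D_1$.
\end{lemma}
\begin{proof}
From time 1 on, $m$ fires only on pairs in $E_m$, so every block lies in a final block. Final blocks that are constant in $D_1$ thus never change. In a resolved instance $m$ fires on all of $E_m$, by induction along the MD graph: for each predecessor $m'$ we have $E_m\subseteq E_{m'}$, so a pair in $E_m$ agrees on the fields of $m'$ and satisfies their internal atoms. Hence all final blocks end up constant.

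Conversely, choose a value for each non-constant final block, and use it whenever a block inside it is updated. At least one such update occurs, and the chosen value is never overwritten. So the final block ends with that value. \boxtheorem
\end{proof}

Once the values of the source blocks are fixed, the final blocks are determined. The remaining minimization splits into independent {\em local problems}, one for each field of a non-source MD and each region of that MD.

\begin{lemma}\label{lem:local} \em
The local problems can be approximated within $O(\log n)$. If $M$ has no mixed atom, they can be solved exactly in polynomial time.
\end{lemma}
\begin{proof}
Suppose there is no mixed atom. Within a region of $m$, each non-rigid atom of $G(m)$ compares the values of two fixed source blocks. So $E_m$ contains all edges of the region (it is {\em on}) or none (it is {\em off}). If it is on, the optimal solutions give the whole region a most frequent value. If it is off, they give each initial block a most frequent value.

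In general, fix a most frequent original value $\mu(W)$ of each final block $W$, and let $b$ be the total cost of giving every $W$ this value. A choice of values in step 1 {\em loses} $W$ if it leaves $W$ constant with a value other than $\mu(W)$. Let $L$ be the total size of the lost blocks. By Lemma~\ref{lem:two}, the choice can be completed at cost at most $b+L$. Every completion costs at least $\max(b,L/2)$, because a value other than $\mu(W)$ occupies at most half of $W$. So it suffices to approximate the minimum $L^*$ of $L$.

Call a final block {\em inner} if it lies in one initial block. For an initial block $I$, let $w(I)$ be the total size of its inner blocks. Let $\nu(I)$ be a value allowed for $I$ in step 1 that minimizes the total size of its lost inner blocks. Any other allowed value loses at least $w(I)/2$ among them.

Form a weighted set cover instance. Its elements are the non-inner final blocks that are lost when every $I$ takes $\nu(I)$. Each non-constant $I$ covers the elements it meets, at weight $w(I)$. Each element $W$ also covers itself, at weight $|W|$. In an optimal choice, each element is lost or meets some $I$ whose value is not $\nu(I)$. So there is a cover of weight at most $2L^*$.

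The greedy algorithm finds a cover within a factor $O(\log n)$ of the minimum \cite{chv}. Give distinct fresh values to the initial blocks in that cover, and $\nu(I)$ to the others. A non-inner block that meets a fresh value is not constant, so it is not lost. Hence $L$ is at most $L^*$ plus the weight of the cover. \boxtheorem
\end{proof}

\paragraph{Proof of the upper bounds in Theorem \ref{thm:tri}.}
Give each source block a most frequent value, and solve the local problems within the ratio $\rho$ of Lemma~\ref{lem:local}. Let $D^*$ be an MRI. Call a source block {\em deviant} if $D^*$ gives it a different value from ours. Then $D^*$ changes at least half of its positions. So at most $2\,\opt(D)$ tuples meet deviant blocks, and we pay at most $2a\,\opt(D)$ on them.

If the guard of $m$ reads a deviant block in some region, that whole region consists of such tuples. In every other region, $D^*$ solves the same local problem as we do. On source blocks we pay no more than $D^*$. The total is at most $(\rho+2a)\,\opt(D)$. \boxtheorem

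\paragraph{Proof of the upper bound in Corollary \ref{cor:one}.}
All regions lie in regions of the single source. These evolve independently, and each has a bounded number of source blocks.

Suppose an MRI gives a source block a value that does not occur in it. Replacing that value by a fresh one costs the same, and can only turn regions off. Turning a region off does not increase its optimum. By minimality, the common value of such a region in each field is then most frequent in each of its initial blocks, so it can be retained. We obtain an MRI that differs only in that source block. Taking the fresh value different from the constants of a candidate answer creates no new match.

It thus suffices to try, in each region of the source, the polynomially many allowed combinations of occurring and fresh values. For each combination of least total cost, the optimal completions are independent choices of most frequent values. A candidate answer is tested against them as in the proof of Theorem~\ref{thm:pp}(a). It fails to be a resolved answer iff no tuple outside the regions matches it and a match can be avoided in every region of the source. \boxtheorem

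\section{Proofs of the Lower Bounds}

\subsection{Trusted tuples}

The input of the problem $\Keep(M)$ is an instance with a non-empty set of {\em trusted} tuples. Each trusted tuple differs from all other tuples of its relation on some unchangeable attribute. The question is whether some chase is {\em faithful}, that is, ends with all trusted tuples holding their original values.

We use the standard device of weighting a tuple by copying it (see, e.g., \cite{kil}). Copies have the same links. So corresponding positions of two copies either lie in one block or are both unlinked. Hence copies stay identical, and chases before and after copying correspond exactly.

\begin{lemma}\label{lem:keep} \em
If $\Keep(M)$ is NP-hard, then $M$ is strongly hard.
\end{lemma}
\begin{proof}
Take an input with $N\ge2$ positions, and fix an integer $j>2/\varepsilon$. Replace each trusted tuple by $w=N^j$ copies. Then $w\le n\le wN$. If there is a faithful chase, $\opt\le N\le n^{1/j}$. Every chase that is not faithful costs at least $w\ge n^{1-1/j}$. This gives Definition~\ref{def:hard}(a).

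For (b), note that $n^{1-\varepsilon}n^{1/j}<n^{1-1/j}$. So on a positive input every instance of the assigned class contains the facts of all trusted tuples. On a negative input every resolved instance changes a trusted tuple. The fact of that tuple is then absent, since no other tuple has its unchangeable values. \boxtheorem
\end{proof}

In the instances below, a tuple has the same value in all its attributes of one field. One field $C$ is distinguished, and we call its values {\em colors}.

\subsection{A reduction from independent set}

Take a graph with $p$ vertices and $q-1$ edges, and an integer $k\ge1$. Deciding whether it has an independent set of size $k$ is NP-hard \cite{gj}. We may assume that all degrees are at least two, since vertices of smaller degree can be chosen greedily. Then $q>p$. Add a set $e_0$ of $q+k+1-p$ new vertices, and regard it as one more edge. There are now $q$ edges and $q+k+1$ vertices. The input is positive iff there are $k+1$ vertices with no two in a common edge.

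Besides $C$ we use a field $B$, with values $b_v$, $b_e$, $b_{ve}$ for vertices $v$ and edges $e\ni v$. The tuples are the following.
\begin{center}
\begin{tabular}{l|c|c|c}
Tuple & Predicate & $B$-value & Color\\ \hline
$h_{ve}$ (trusted) & $R$ & $b_{ve}$ & $v$\\
$s_{ve}$ & $S$ & $b_{ve}$ & $e$\\
$r_e$ & $R$ & $b_e$ & $e$
\end{tabular}
\end{center}
{\em Helper $e$} consists of $r_e$ and all $s_{ve}$ with $v\in e$. A {\em unit} is a helper or a single trusted tuple.

\begin{lemma}\label{lem:help} \em
Suppose the other attributes are filled in so that the following hold.
\begin{itemize}
\item[(H1)] In any chase, the only changes outside $C$ occur in step 1, where each helper receives an arbitrary common $B$-value.
\item[(H2)] At time 0 there is one $C$-block for each edge $e$, consisting of helper $e$ and all $h_{ve}$.
\item[(H3)] At time 1 there are at most $q$ nontrivial $C$-blocks.
\item[(H4)] If the helpers receive distinct values of the form $b_v$, there is one nontrivial $C$-block at time 1 for each such $v$. It consists of all $h_{ve}$ and one or more tuples of the helper that received $b_v$.
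\end{itemize}
Then there is a faithful chase iff the input is positive.
\end{lemma}
\begin{proof}
By (H1) and acyclicity, the $C$-blocks are fixed from time 1 on, and nothing changes after step 2.

In a faithful chase, each of these blocks contains trusted tuples of at most one vertex. By (H3), at least $k+1$ vertices have none of their tuples in a nontrivial block. Those tuples have their original color at time 1. By (H2), no two of these vertices share an edge.

Conversely, let $I$ be such a set of $k+1$ vertices. In step 1, give the $C$-block of $e$ the color $v$ if $v\in e\cap I$, and the color $e$ if $e\cap I=\emptyset$. Assign the $q$ helpers bijectively to the vertices outside $I$, with helper $e_0$ assigned to an original vertex. Give the helper assigned to $v$ the value $b_v$.

The block of each $v\notin I$ at time 1 is not constant. If $v$ is original, it lies in two edges, and these received different colors. If $v\in e_0$, its helper belongs to an original edge, whose color differs from that of $e_0$. So step 2 can give this block the color $v$. The tuples of vertices in $I$ never change. \boxtheorem
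\end{proof}

\paragraph{Proof of Theorem \ref{thm:pp}(b).}
Take $X\ra A$ with $A\notin(X\cap F)^+$. By acyclicity $A\notin X$, so $(X\cap F)^+\cup X$ is not closed. Adding the attributes of $X$ one at a time, we find a closed set $V$ and a changeable $B\notin V$ such that $V\cup\{B\}$ is not closed.

Order the attributes so that the unchangeable ones come first and each MD reads only attributes that precede its RHS. Let $C$ be the first attribute outside $V\cup\{B\}$ that has an MD with left-hand side in $V\cup\{B\}$. Then $B$ precedes $C$.

Take the $B$-values from richness. Make each attribute in $V$, and each attribute after $C$, constant over the instance. In every other attribute except $B$ and $C$, give each unit its own fresh value. These attributes include an unchangeable one, because $F^+$ contains all attributes and $V$ does not.

Suppose only $B$ and $C$ have changed so far. Among the attributes before $C$, a pair from different units is similar on those in $V$, possibly on $B$, and on no others. It fires no MD for $B$, since $V$ is closed. By the choice of $C$, it fires no MD for another attribute before $C$ outside $V$. It fires an MD for $C$ iff it is similar on $B$. A pair inside a helper agrees on all attributes except $B$ and $C$. So it fires the MDs for $B$, and it fires an MD for $C$ whenever it is similar on $B$.

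This gives (H1) by induction on time, and then (H2) and (H4). At time 1 each helper lies in a single $C$-block, and trusted tuples are not linked to one another. This gives (H3). Lemmas~\ref{lem:help} and~\ref{lem:keep} apply. \boxtheorem

\begin{lemma}\label{lem:norigid} \em
Let $M$ be acyclic and RHS-disjoint, with universal similarities. If some MD has no rigid atom, then $\Keep(M)$ is NP-hard.
\end{lemma}
\begin{proof}
Let $m$ be the first such MD in a topological order, $C$ a field of $m$, and $\alpha$ an atom of $m$. By symmetry, assume that the $S$-attribute of $\alpha$ lies in a field $B$. Let $K$ be the sort of its $R$-attribute.

Give each unit its own symbol in every unchangeable sort, and in $K$ if $K\neq B$. Make all fields other than $B,K,C$ constant. Let the rigid atoms hold exactly inside helpers. If $K=B$, prescribe $b_v\approx b_{ve}\approx b_e$, and no other similarities of distinct symbols, for the internal atoms of $B$. If $K\neq B$, let $\alpha$ relate $b_{ve}$ to the $K$-symbols of $h_{ve}$ and of helper $e$, relate $b_v$ to the $K$-symbols of all $h_{ve}$, and relate nothing else. All remaining atoms hold on all pairs of symbols.

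The owner of $B$ has a rigid atom and reads neither $B$ nor $C$. So it fires exactly inside helpers. If $K$ is a field other than $B$, its owner fires only inside helpers, where $K$ is constant. This gives (H1). The prescription for $\alpha$ gives (H2) and (H4). At time 1 the $S$-tuples of a helper agree on all attributes read by $m$, so they have the same links. Every nontrivial block contains an $S$-tuple, which gives (H3). \boxtheorem
\end{proof}

\subsection{A reduction from satisfiability}

From now on $M$ is acyclic and RHS-disjoint, the similarities are universal, and every MD has a rigid atom. We describe instances by bipartite graphs on their tuples, with a trusted tuple in every component. Each tuple has its own symbol in each unchangeable attribute. Unless stated otherwise:
\begin{itemize}
\item rigid atoms hold exactly on the edges;
\item all other atoms hold on all pairs of symbols;
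\item every tuple has a {\em default} symbol $d_P$ in each field $P\neq C$.
\end{itemize}
A prescription for an internal atom applies to all internal atoms of its field. MDs fire only on edges, and a field that holds only its default never changes. We also use the following observation.
\begin{itemize}
\item[($*$)] Suppose the trusted tuples hold $d_P$ and the owner of $P$ fires on all edges at time 0. Then step 1 makes $P$ constant on each component, and $P$ never changes again. Choosing $d_P$ everywhere is allowed, and a faithful chase must do so.
\end{itemize}

\begin{lemma}\label{lem:sat} \em
Under these assumptions, if $M$ is not shielded, then $\Keep(M)$ is NP-hard.
\end{lemma}
\begin{proof}
We reduce from satisfiability of formulas in which each clause is all-positive or all-negative, which is NP-complete \cite{gj}. The {\em sign} of a clause is $+$ or $-$ accordingly.

If Definition~\ref{def:shield}(a) fails, take an edge from $m'$ to $m$, an atom $\beta\in G(m')\setminus G(m)$, and an atom $\alpha$ of $m$ with an attribute in a field $B$ of $m'$. Otherwise (b) fails. Then take a non-internal atom $\alpha$ of an MD $m$ with an attribute in a field $B$ whose owner $m'$ is not a source, and a non-rigid atom $\beta$ of $m'$. By symmetry, assume that the $S$-attribute of $\alpha$ lies in $B$. Let $C$ be a field of $m$, and let $Y$ be the sort of the $R$-attribute of $\beta$.

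\smallskip
{\em The graph.} For each clause $c$ there are two trusted $R$-tuples: $h_c$, colored with the sign of $c$, and $u_c$, colored $0$. A {\em connector} $g_c$ is adjacent to both. For each variable $x$ there is an $R$-tuple $r_x$, colored $1$. For each $x$ in $c$, a {\em selector} $f_{cx}$ is adjacent to $h_c$ and $r_x$. Connectors and selectors are $S$-tuples. Each has its own {\em partner}, an $R$-tuple joined to it by a {\em side edge}. Connectors, selectors and partners are colored $0$.

In field $B$, connectors have the symbol $b^+$ and selectors have $b^-$. If $\alpha$ is not internal, let it hold iff the $S$-tuple has $b^+$. If it is internal, let $d_B\approx b^+$, and let $b^-$ be similar only to itself.

Only $\beta$ remains to be prescribed. The owners of its fields are ancestors of $m'$. By acyclicity they contain none of the specially prescribed atoms, so ($*$) applies to these fields. In each of the three cases below we check:
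\begin{itemize}
\item[(S1)] At time 0, $m$ fires exactly on the edges at connectors.
\item[(S2)] In a faithful chase no color changes after step 2, and the $C$-block of $u_c$ at time 1 lies within its $C$-block at time 0.
\item[(S3)] For every set $\Sigma$ of selectors, the fields other than $C$ can be updated so that they end with their original values on trusted tuples and no color changes after step 2. Moreover, at time 1 the pairs on which $m$ fires connect $h_c$ to $r_x$ through $f_{cx}$ if $f_{cx}\in\Sigma$, include at most the side edge at any other selector, and do not connect $u_c$ to $h_c$.
\end{itemize}

{\em Case 1: $\beta\in G(m')\setminus G(m)$.} If $\beta$ is rigid, let it hold only on side edges. Otherwise, give the partners a new symbol in $Y$ if $Y$ is a field, and let $\beta$ hold iff the $Y$-symbol is one initially held by a partner.

At time 0, $m'$ fires exactly on the side edges. Since $\beta$ is not an atom of $m$, (S1) holds. In step 1 each $S$-tuple receives, together with its partner, an arbitrary $B$-value. With the choice in ($*$), $m'$ afterwards fires at most on side edges. So only colors change after step 1, and nothing changes after step 2. In a faithful chase the block of $u_c$ at time 1 cannot contain $h_c$, which gives (S2). For (S3), give $b^+$ to the selectors in $\Sigma$ and $b^-$ to all other $S$-tuples.

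In the other two cases Definition~\ref{def:shield}(a) holds and $\alpha$ is not internal.

\smallskip
{\em Case 2: the $S$-attribute of $\beta$ lies in a field $X$.} Give the selectors and their partners a new symbol $d'_P$ in each field $P$ of $\beta$. Let $\beta$ fail exactly when the $X$-symbol is $d'_X$ and the $Y$-symbol is not one initially held by the partner of a selector. If $X=Y$, we instead prescribe $d_X\not\approx d'_X$, which has the same effect on edges.

At time 0, $m'$ fires exactly on the side edges and the edges at connectors, and (S1) holds. With the choice in ($*$), $m'$ fires on all edges from time 1 on. So $B$ is constant on each component from time 2 on and does not change again. In a faithful chase its value is $d_B$. Then $\alpha$ fails everywhere from time 2 on, and (S2) follows as in Case 1.

For (S3), note that the nontrivial $B$-blocks at time 0 are not constant. In step 1 give $b^+$ to those of the selectors in $\Sigma$, and $b^-$ to all others. At time 1, $m$ fires exactly on the edges at $\Sigma$. Each component contains some $r_x$, which still holds $d_B$, so its $B$-block is not constant. Step 2 resets it to $d_B$.

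\smallskip
{\em Case 3: the $S$-attribute of $\beta$ is unchangeable.} Then $Y$ is a field and $\beta\in G(m')\subseteq G(m)$. We modify the graph. Replace $g_c$ and its partner by a path
\[
u_c,\ g^1_c,\ j^1_c,\ g^2_c,\ j^2_c,\ g^3_c,\ h_c ,
\]
where the $g^i_c$ are connectors without partners and the $j^i_c$ are $R$-tuples. Attach the selectors of $c$ to $j^2_c$ instead of $h_c$. Attach to $j^1_c$ one more $S$-tuple $e_c$, with $B$-symbol $b^-$. All new tuples are colored $0$.

Give each untrusted $R$-tuple its own $Y$-symbol. Let $\beta$ relate $d_Y$ to the symbol of every $S$-tuple except the $g^2_c$. For the other $Y$-symbols, let it hold exactly on path edges and side edges. At time 0, $m'$ then fires exactly on path edges and side edges, and (S1) holds.

With the choice in ($*$), from time 1 on neither $m$ nor $m'$ fires at $g^2_c$, and $m'$ fires on all other edges. Every component formed by these other edges has a trusted tuple. So in a faithful chase it holds $d_B$ from time 2 on, and $m$ no longer fires. Together with the cut at $g^2_c$, this gives (S2).

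For (S3), in step 1 give $b^+$ to the $B$-blocks of the paths and of the selectors in $\Sigma$, and $b^-$ to those of the other selectors. At time 1 each nontrivial $B$-block contains $b^+$, and also some $r_x$ with $d_B$ or some $e_c$ with $b^-$. Step 2 resets it to $d_B$.

\smallskip
{\em Correctness.} Consider a faithful chase. By (S2) the block of $u_c$ is constant at time 1, so $u_c$ already has its final color $0$. By (S1), all tuples except the $r_x$ therefore have color $0$ at time 1. To regain its color, $h_c$ must lie in a non-constant block at time 1, and this block contains some $r_x$. The first such tuple on a path from $h_c$ belongs to a variable of $c$, and it ends with the sign of $c$. Setting $x$ true iff $r_x$ ends with color $+$ thus satisfies every clause.

Conversely, given a satisfying assignment, apply (S3) to the selectors $f_{cx}$ such that the value of $x$ satisfies $c$. In step 1 choose color $0$ for the block of each $h_c$. At time 1 the block of $h_c$ contains some $r_x$, so it is not constant. Its trusted tuples all belong to clauses of one sign, and none is of the form $u_{c'}$. Step 2 gives it that sign. This chase is faithful. \boxtheorem
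\end{proof}

Lemmas~\ref{lem:keep}, \ref{lem:norigid} and~\ref{lem:sat} prove Theorem~\ref{thm:tri}(c).

\subsection{A reduction from set cover}

\paragraph{Proof of the lower bound in Theorem \ref{thm:tri}(b).}
In a shielded set every MD contains the atoms of a source, so the conventions of the previous subsection apply. Let $\beta$ be a mixed atom of $m$, and let $C$ be a field of $m$. By symmetry, assume that the $R$-attribute of $\beta$ lies in a field $Y$.

Take a set cover instance with elements $c$ and $s$ non-empty sets $x$ that together cover all elements. The $S$-tuples are trusted tuples $h_c$ and $u_c$, and tuples $z_x$. The $R$-tuples are $j_c$, adjacent to $h_c$ and $u_c$, and, for $c\in x$, $r_{cx}$, adjacent to $h_c$ and $z_x$. Color $h_c$ and $r_{cx}$ with $1$, and all other tuples with $0$.

Give each $R$-tuple its own $Y$-symbol. For these symbols, let $\beta$ hold on all edges except those between $r_{cx}$ and $h_c$. Let it relate $d_Y$ exactly to the symbols of the $h_c$. Observation ($*$) applies to $Y$.

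The $C$-blocks at time 0 are the sets $\{h_c,j_c,u_c\}$ and $\{z_x\}\cup\{r_{cx}:c\in x\}$. None is constant. With the choice in ($*$), the nontrivial $C$-blocks from time 1 on are the sets $\{h_c,j_c\}\cup\{r_{cx}:x\ni c\}$. A faithful chase must give $u_c$, and hence $h_c$, the color $0$ in step 1. It can then restore $h_c$ iff some $z_x$ with $c\in x$ received a color other than $0$. No $z_x$ changes after step 1. So the sets $x$ with $z_x$ changed form a cover, and every cover arises from a faithful chase.

Let $w$ exceed the number of positions of this instance. Take $w$ copies of each $z_x$ and $sw$ copies of each trusted tuple. If the minimum cover has size $k$, then $\opt\le(a+1)wk$. From a resolved instance of cost $\gamma$ we obtain a cover of size at most $\gamma/w$: use the changed $z_x$ if no trusted tuple has changed, and all sets otherwise. So a $\rho$-approximation approximates set cover within $(a+1)\rho$. Set cover is NP-hard to approximate within some positive constant times the logarithm of the instance size \cite{rs}, and $n$ is polynomial in that size. \boxtheorem

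\paragraph{Proof of the lower bound in Corollary \ref{cor:one}.}
If $M$ is not shielded, use Theorem~\ref{thm:tri}(c). Otherwise it has a mixed atom, and we use the last construction to decide whether there is a cover of size at most $k$. First add a set $x_0$ containing all elements. Take $(2k+1)w$ copies of $z_{x_0}$, $2w$ copies of each other $z_x$, and $a(2k+2)w$ copies of each trusted tuple.

Using the cover $\{x_0\}$ is cheaper than changing a trusted tuple, so every MRI comes from a faithful chase. Each changed copy of a $z_x$ costs the same positive amount, and all remaining changes together cost less than $w$. Hence the fact of $z_{x_0}$ belongs to all MRIs iff the original instance has a cover of size at most $k$. \boxtheorem

\end{document}
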